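# Pile up is the rule: limit theory for maximum likelihood in weakly separated mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based principal stratification estimates the component means of a mixture whose proportions are identified by the design. For two Gaussian components, Feller et al. (2019) found that the maximum likelihood estimator (MLE) often equates the means or reverses them. They asked how much separation is enough, and what happens without it. We answer both questions for any number $k$ of components, for general smooth kernels, and along every sequence of true parameters. Every limit experiment is a Gaussian shift on a finite union of explicit boxes. The number of distinct fitted means is determined by the face onto which the Gaussian vector projects. For $k\ge3$, exact ties become asymptotically certain: when the means have generic shape and a spread between $n^{-1/(2j)}$ and $n^{-1/(2j+2)}$, with $2\le j\le k$, the MLE has exactly $j$ distinct values. Even at $j=k$, the probability of the correct order can tend to zero. We then show that classical inference is valid once the data determine the order of the means, and we construct uniformly valid confidence sets for principal causal effects. The pile up conjecture of Feller et al. follows from the simplest case of the analysis.

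## 1 Introduction

Principal stratification defines causal effects within latent subgroups (Frangakis and Rubin, 2002). In many designs one arm of the experiment reveals the sizes of these subgroups, while the other arm shows only a mixture of their outcomes. The model-based approach of Imbens and Rubin (1997) then estimates the component means of that mixture. The basic version of the problem is

$$
Y_1,\dots,Y_n\ \overset{\text{iid}}{\sim}\ \sum_{i=1}^k w_i\,N(\theta_i,1),\qquad w_1,\dots,w_k\ \text{known}. \tag{1.1}
$$

Feller et al. (2019) studied $k=2$ when the means are close but unequal. They observed *pile up*, meaning that the fitted means coincide exactly, as well as frequent errors of sign. The theory that followed has mostly concerned rates of convergence. A rate does not say what the estimator will report, or whether its standard error can be trusted.

This paper determines the limiting behavior of the estimator. The table shows the simplest consequence. It takes distinct weights and means $\theta=\tau+\varepsilon_n\beta$, where the shape $\beta$ is generic, so that all $k$ true means differ.

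| Spread $\varepsilon_n$ | Distinct fitted means | Limiting probability of the correct order |
|---|---|---|
| $\varepsilon_n\lesssim n^{-1/4}$ | 1 or 2 | 0 if $k\ge3$ |
| $n^{-1/(2j)}\ll\varepsilon_n\ll n^{-1/(2j+2)}$, $2\le j<k$ | exactly $j$ | 0 |
| $n^{-1/(2k)}\ll\varepsilon_n\ll n^{-1/(2k+2)}$ | $k$ | $1/2$ or $0$ |
| $\varepsilon_n\gg n^{-1/(2k+2)}$ | $k$ | 1 |

The MLE matches those moments of the mixing distribution that the sample can resolve. In the next moment the likelihood is nearly linear, with a slope that is pure noise. The MLE therefore pushes that moment to an extreme, and as long as fewer than $k$ moments are resolved the extremes have ties.

### 1.1 Main contributions

First, Theorem 2.1 classifies all limit experiments. It gives the joint limit law of the fitted moments, the likelihood ratio and the number of distinct fitted means. The true means may form several groups, and each group may contain subgroups that merge at different speeds. The weights may be estimated from another part of the data.

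Second, Section 3 evaluates this law. It gives a closed form for the probability of pile up and establishes the table. It also shows that, below spread $n^{-1/6}$, the MLE attributes all the heterogeneity it finds to the rarest component, whatever the true arrangement of the means.

Third, Theorem 4.1 gives a diagnostic for adequate separation: the likelihood ratio between the best and the second best ordering of the means. When it diverges, Wald and profile likelihood inference are valid. Using it to choose a critical value gives confidence sets with uniform coverage.

**Paper plan.** Section 2 states the limit theorem. Section 3 treats pile up and errors of order. Section 4 develops the diagnostic, and Section 5 applies the results to principal stratification. Section 6 discusses their scope. Proofs are in the supplementary materials.

**Notation.** We write $\ell_n$ for the log-likelihood, $h$ for Hellinger distance, $\Phi$ for the standard Normal distribution function, and $\Rightarrow$ for weak convergence. Sets $A_n$ *converge* to $A$ if every point of $A$ is a limit of points of $A_n$, and every subsequential limit of points of $A_n$ lies in $A$.

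### 1.2 Related literature

Rates for finite mixtures go back to Chen (1995), with minimax rates due to Heinrich and Kahn (2018) and Wu and Yang (2020). Manole and Ho (2020) treat two components with known weights, Hundrieser et al. (2025) treat equal weights, and Nguyen et al. (2026) give rates that depend on separation.

Limit laws have mainly been derived at a fixed parameter, where the limit set is a cone (Chernoff, 1954; Goffinet et al., 1992; Liu and Shao, 2003). Le et al. (2026) recently obtained the law of the Wasserstein error in this setting, with free weights. Rotnitzky et al. (2000) analyze an information matrix that loses one rank, including the choice of sign by higher-order terms, and Bottai (2003) studies the related confidence regions. Here the information can lose up to $k-1$ ranks, and the limit sets need not be cones. The use of drifting sequences and of a data-dependent critical value follows Staiger and Stock (1997) and Andrews and Cheng (2012).

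The closest work in mechanism is Katsevich and Bandeira (2023). They show that the population likelihood at low signal-to-noise ratio matches moments one at a time, and they classify the critical points of the one-dimensional matching problems. Fan et al. (2023) give a related analysis for orbit recovery. Serov et al. (2026) study means that merge because the variance is misspecified. Our ties arise from sampling noise in a correct model.

Finally, the extremes of weighted power sums were described by Arnold (1986), Givental (1987) and Kostov (1989). Lemma A.3 is their result, included with a short proof. Sign-change polynomials and Newton interpolation are classical tools, used for mixtures by Wu and Yang (2020).

## 2 Asymptotic properties of the MLE: Limit experiments

### 2.1 Setting

Fix $k\ge2$. We observe independent Euclidean vectors $X_1,\dots,X_n$ with density

$$
p_\gamma(x)=g(x,\eta)+\sum_{i=1}^k w_i(\eta)f(x,\theta_i,\eta),\qquad \gamma=(\theta,\eta)\in\Theta^k\times H, \tag{2.1}
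$$

with respect to a fixed measure. Here $\Theta$ is a compact interval and $H\subset\mathbb R^d$ is compact, with $d=0$ allowed. The weights are positive, sum to one, and are twice continuously differentiable. The term $g$ accommodates observations that do not come from the mixture. We call the $\theta_i$ means, although they need not be.

For a permutation $\pi$, let $\Gamma_\pi$ be the set where $\theta_{\pi(1)}\le\dots\le\theta_{\pi(k)}$. The analyst permits a nonempty set $\mathcal O$ of orderings, usually all of them. The MLE $\hat\gamma=(\hat\theta,\hat\eta)$ is any measurable maximizer of $\ell_n$ over $\Gamma=\bigcup_{\pi\in\mathcal O}\Gamma_\pi$. The true parameter lies in a compact set $\Gamma_0\subset\Gamma$ contained in the interior of $\Theta^k\times H$. It may have ties.

Consider true parameters $\gamma_n=(\theta_n,\eta_n)$ in $\Gamma_0$ converging to $\gamma_0$, and write $p_0=p_{\gamma_0}$. Let $G_\gamma=\sum_iw_i(\eta)\delta_{\theta_i}$, and let $\tau_1,\tau_2,\dots$ be the distinct atoms of $G_{\gamma_0}$. The set

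$$
\mathcal E=\{\gamma\in\Gamma:\eta=\eta_0,\ G_\gamma=G_{\gamma_0}\}
$$

is finite. Define the vector of scores

$$
s=\frac1{p_0}\left(\partial_\eta\Big\{g+\int f\,dG_{\gamma_0}\Big\},\ \Big(\frac{\partial_t^lf(\cdot,\tau_a,\eta)}{l!}\Big)_{a,\ 0\le l\le 2k-1}\right)\Bigg|_{\eta=\eta_0}.
$$

We assume the following for every $\gamma_0\in\Gamma_0$.

**(A1)** The densities are positive, and $|\log p_\gamma-\log p_{\gamma'}|\le L\|\gamma-\gamma'\|$ for a function $L(x)$ with $\sup_{\gamma\in\Gamma_0}\mathbb E_\gamma L^2<\infty$.

**(A2)** We have $p_\gamma=p_0$ only for $\gamma\in\mathcal E$, and the entries of $s$ are linearly independent in $L^2(p_0)$.

**(A3)** There is a function $B\ge1$ with $\int B^{10}p_0<\infty$ such that $p_\gamma\ge p_0/B$ near $\mathcal E$. Near each $(\tau_a,\eta_0)$, the functions $g$ and $f$ and their derivatives, up to order $2k$ in $t$ and two in $\eta$, are continuous in $(t,\eta)$ and bounded in absolute value by $Bp_0$.

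Model (1.1) satisfies these conditions with $B=Ce^{C|x|}$. Its scores, multiplied by $p_0$, are Hermite polynomials times Gaussian densities with distinct centers, and so are independent.

For $\gamma$ near $\mathcal E$, each $\theta_i$ is near exactly one $\tau_a$. The components near $\tau_a$ form *cluster* $a$. On a fixed small neighborhood of $\mathcal E$, set

$$
m_{a,l}(\gamma)=\sum_{i\in\text{cluster }a}w_i(\eta)(\theta_i-\tau_a)^l,\qquad
v(\gamma)=\big(\eta,(m_{a,l})_{a,\,0\le l\le2k-1}\big),
$$

and let $u_n(\gamma)=\sqrt n\,\{v(\gamma)-v(\gamma_n)\}$. Write $e_{a,l}$ for the coordinate vector of $m_{a,l}$. We give this space the inner product $\langle x,y\rangle=x^\top\Sigma y$, where $\Sigma=\int ss^\top p_0$, and write $|x|$ for its norm. Finally, let $Z\sim N(0,\Sigma^{-1})$.

### 2.2 Ranges of moments

Consider one cluster with a fixed ordering and fixed weights. For a sorted vector $t$, put $m_l(t)=\sum_iw_it_i^l$. Let $\underline m_l(t)$ and $\overline m_l(t)$ be the infimum and supremum of $m_l$ over sorted real vectors that share $m_1,\dots,m_{l-1}$ with $t$. The room left for the $l$th moment, on the scale of the sampling noise, is the interval

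$$
\Big[\sqrt n\,\{\underline m_l(t)-m_l(t)\},\ \sqrt n\,\{\overline m_l(t)-m_l(t)\}\Big]. \tag{2.2}
$$

It is unchanged when $t$ is translated.

Call $t$ *$j$-maximal* if its indices split into $j$ consecutive nonempty blocks, on each of which $t$ is constant, such that blocks $j,j-2,\dots$ are singletons. Call it *$j$-minimal* if instead blocks $j-1,j-3,\dots$ are singletons. Neighboring blocks may have equal values.

### 2.3 The limit theorem

Let $\hat K_a$ be the number of distinct fitted means in cluster $a$.

**Theorem 2.1.** *Assume (A1)–(A3) and let $\gamma_n\to\gamma_0$ in $\Gamma_0$. Every subsequence has a further subsequence along which the following holds.*

*(a) (Limit sets) For each $\pi\in\mathcal O$, the sets $u_n(\Gamma_\pi)$ converge to a set $A_\pi$. It is either empty or a box*

$$
A_\pi=b_\pi+L_\pi\mathbb R^d+\sum_a\sum_{l=1}^{k_a}I_{\pi,a,l}\,e_{a,l}. \tag{2.3}
$$

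*Here $k_a$ is the size of cluster $a$ and $L_\pi=\partial_\eta v$, both at the unique point of $\mathcal E\cap\Gamma_\pi$. The offset is $b_\pi=\lim u_n(\gamma_n^\pi)$ for some $\gamma_n^\pi\in\Gamma_\pi$, and $I_{\pi,a,l}$ is the limit of (2.2) for cluster $a$ of $\gamma_n^\pi$. When $\gamma_n\in\Gamma_\pi$ we may take $\gamma_n^\pi=\gamma_n$. As $l$ increases, these intervals have the form*

$$
\mathbb R,\dots,\mathbb R,\ I,\ \{0\},\dots,\{0\}
$$

*for a single closed interval $I$.*

*(b) (Limit law) Let $U$ be the almost surely unique point of $A=\bigcup_\pi A_\pi$ nearest to $Z$. Choose $\pi$ with $U\in A_\pi$. Let $J_a$ count the $l$ for which coordinate $(a,l)$ of $U-b_\pi$ is interior to $I_{\pi,a,l}$. Almost surely this count does not depend on the choice of $\pi$, and*

$$
\Big(u_n(\hat\gamma),\ 2\{\ell_n(\hat\gamma)-\ell_n(\gamma_n)\},\ (\hat K_a)_a\Big)\Rightarrow\Big(U,\ |Z|^2-|Z-U|^2,\ (J_a)_a\Big).
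$$

*(c) (Pattern of ties) With probability tending to one, each fitted cluster is $\hat K_a$-maximal or $\hat K_a$-minimal.*

The proof is in Section A.3.

However many scales are present inside a cluster, only one interval per ordering survives in the limit. The limits for $\hat K_a$ concern exact equalities among fitted means. They do not follow from convergence of $u_n(\hat\gamma)$, since a tie can be broken at an arbitrarily small cost in likelihood. The proof uses an expansion whose error is small *relative to the distance between the two parameters being compared*.

## 3 Behavior of the MLE: Pile up and errors of order

We now take $G_{\gamma_0}=\delta_\tau$ and drop the cluster index. Let $F_j$ be the span of the $\eta$ directions and $e_1,\dots,e_j$. Let $\omega_l>0$ be the distance from $e_l$ to $F_{l-1}$. In model (1.1), $\omega_l=1/\sqrt{l!}$.

### 3.1 Probability of pile up

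The first result places no condition on the shape of the means.

**Corollary 3.1.** *Let $\varepsilon_n=\max_i\theta_{n,i}-\min_i\theta_{n,i}\to0$.*

*(a) If $j\ge2$ and $\sqrt n\,\varepsilon_n^{j+1}\to0$, then $\mathbb P(\hat K\le j)\to1$.*

*(b) In model (1.1), suppose that the weights are equal or that one ordering is permitted. For $2\le j\le k$, with all moments evaluated at the sorted $\theta_n$,*

$$
\mathbb P(\hat K\ge j)=\Phi\Big(\sqrt{n/j!}\,(\overline m_j-m_j)\Big)-\Phi\Big(\sqrt{n/j!}\,(\underline m_j-m_j)\Big)+o(1).
$$

*(c) Suppose that all orderings are permitted, that $w_1(\eta_0)$ is strictly the smallest weight, and that $\varepsilon_n=o(n^{-1/6})$. Let $V_n$ be the variance of $G_{\gamma_n}$ and $q_n=\Phi(-\omega_2\sqrt n\,V_n)$. The three events*

$$
\hat\theta_1=\dots=\hat\theta_k,\qquad \hat\theta_1>\hat\theta_2=\dots=\hat\theta_k,\qquad \hat\theta_1<\hat\theta_2=\dots=\hat\theta_k
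$$

*have probabilities $q_n$, $(1-q_n)/2$ and $(1-q_n)/2$, up to $o(1)$.*

For equal weights and $j=k$, part (b) can be read from the polynomial $P(x)=\prod_i(x-\theta_{n,i})$. Raising $m_k$ by $c$ with the lower moments fixed replaces $P$ by $P-c$. Hence $\overline m_k-m_k$ is the lowest local maximum of $P$, and $\underline m_k-m_k$ is its highest local minimum, when the roots are distinct. For $k=2$ the former is $+\infty$.

### 3.2 Phase transitions

Permit all orderings, fix $\eta_n=\eta_0$, and let $\theta_n=\tau+\varepsilon_n\beta$ with $\varepsilon_n\to0$. Using the weights $w(\eta_0)$, define

$$
\mathcal V_j=\{\beta'\in\mathbb R^k:m_l(\beta')=m_l(\beta)\ \text{for }l\le j\}.
$$

Call $\beta$ *generic* if two conditions hold. For $2\le j\le k$, every point of $\mathcal V_j$ has at least $j$ distinct entries. Every point of $\mathcal V_{k+1}$ has the same mixing measure as $\beta$. For any weights, almost every $\beta$ is generic (Section A.4).

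**Theorem 3.2.** *Let $\beta$ be generic and $\hat\beta=(\hat\theta-\tau)/\varepsilon_n$. In parts (a)–(c), suppose that $2\le j\le k$, $\sqrt n\,\varepsilon_n^j\to\infty$ and $\sqrt n\,\varepsilon_n^{j+1}\to\lambda<\infty$. Put $\Delta(\beta')=m_{j+1}(\beta')-m_{j+1}(\beta)$ and $R=\Delta(\mathcal V_j)$. Then $\operatorname{dist}(\hat\beta,\mathcal V_j)\to0$ in probability.*

*(a) (Between transitions) If $\lambda=0$, then $\mathbb P(\hat K=j)\to1$. The limit law of $\Delta(\hat\beta)$ puts mass $1/2$ on each of $\min R$ and $\max R$.*

*(b) (At a transition) If $\lambda>0$, let $W\sim N(0,\lambda^{-2}\omega_{j+1}^{-2})$ and let $W_R$ be the point of $R$ nearest to $W$. Then*

$$
(\Delta(\hat\beta),\hat K)\Rightarrow(W_R,\ j+\mathbf 1\{W\in R\}).
$$

*(c) (Errors of order) Let the weights be distinct, $j=k$ and $\lambda=0$. The probability that $\hat\theta$ has the correct order tends to $1/2$ if $0\in\{\min R,\max R\}$, and to $0$ otherwise.*

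*(d) (Regular regime) If the weights are distinct and $\sqrt n\,\varepsilon_n^{k+1}\to\infty$, the order is correct with probability tending to one and Theorem 4.1(b) applies.*

The second case of (c) occurs for every $k\ge3$. For equal weights, $\mathcal V_k$ consists of the $k!$ permutations of $\beta$. By the implicit function theorem, these solutions persist for nearby distinct weights. Generically the MLE selects only two of them, whichever one generated the data.

In the regime of part (c), the usual standard errors are $O_P(n^{-1/2}\varepsilon_n^{1-k})=o_P(\varepsilon_n)$; see (A.6). The fitted means are thus many standard errors apart, even when their order is wrong.

### 3.3 The two-component conjecture

Feller et al. use the centered model $wN(-\delta,1)+(1-w)N(c\delta,1)$, where $c=w/(1-w)$. We take $\delta$ in a compact interval around zero. For $w=1/2$ they show that pile up occurs exactly when $\hat m_2=n^{-1}\sum Y_i^2<1$. Their Conjecture 3.1 concerns other weights. As printed, it says that the intersection of the two events has probability tending to one, which cannot hold because $\mathbb P(\hat m_2<1)\le1/2+o(1)$. Their accompanying discussion makes clear that asymptotic agreement of the events is intended.

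**Proposition 3.3.** *For every $w\in(0,1)$,*

$$
\sup_\delta\ \mathbb P_\delta\big(\mathbf 1\{\hat\delta=0\}\ne\mathbf 1\{\hat m_2<1\}\big)\to0.
$$

## 4 Diagnostics for adequate separation

Theorem 3.2(c) shows that small standard errors are no guarantee. A diagnostic must also look at other orderings. If $\theta$ has no ties, let $\mathcal D(\theta)$ be the set of parameters in $\Gamma$ whose means do not have the same strict order as $\theta$. If $\theta$ has a tie, put $\mathcal D(\theta)=\Gamma$. Define

$$
\Lambda_n=\sqrt n\min_{\gamma\in\mathcal D(\theta_n)}h(p_\gamma,p_{\gamma_n}),\qquad
T_n=2\Big\{\ell_n(\hat\gamma)-\max_{\gamma\in\mathcal D(\hat\theta)}\ell_n(\gamma)\Big\}.
$$

These play the roles of the concentration parameter and the first-stage $F$ statistic for weak instruments. With all orderings permitted, $T_n$ is twice the gap between the two largest order-restricted log-likelihoods. If some components have interchangeable labels, their order should be fixed in $\mathcal O$.

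The target is $\psi(\gamma)=\varphi(\eta)-\theta_i$, with $\varphi$ continuously differentiable. Let $q^*$ be the upper $\alpha/|\mathcal O|$ quantile of $\chi^2_{d+k+1}$. If $|\mathcal O|=1$, the upper $\alpha$ quantile of $\chi^2_{d+k}$ may be used instead. Fix $c_n\to\infty$ with $c_n\le\sqrt n$, and set

$$
\mathrm{CS}_n=\big\{\psi(\gamma):2\{\ell_n(\hat\gamma)-\ell_n(\gamma)\}\le q\big\},\qquad
q=\begin{cases}\chi^2_{1,1-\alpha},&T_n>c_n,\\ q^*,&T_n\le c_n.\end{cases}
$$

**Theorem 4.1.** *Assume (A1)–(A3), and let $\gamma_n$ be any sequence in $\Gamma_0$.*

*(a) (Detection) If $\Lambda_n\to\infty$, then $T_n\to\infty$ in probability and the fitted order is correct with probability tending to one. If $\Lambda_n$ is bounded, then $T_n=O_P(1)$.*

*(b) (Classical inference) If $\Lambda_n\to\infty$, the Wald statistic for $\psi$, based on the Fisher information at $\hat\gamma$, converges to $N(0,1)$. The profile likelihood ratio statistic converges to $\chi^2_1$.*

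*(c) (Uniform coverage) We have*

$$
\liminf_n\inf_{\gamma\in\Gamma_0}\mathbb P_\gamma\{\psi(\gamma)\in\mathrm{CS}_n\}\ge1-\alpha.
$$

*If $\Lambda_n^2/c_n\to\infty$, then $\mathrm{CS}_n$ is the usual profile likelihood set with probability tending to one.*

Part (b) allows the Fisher information to degenerate in many directions and at different speeds. The reason is geometric: if no tie is within statistical reach, every gap is large compared with its own standard error (Lemma A.5).

## 5 Application to principal stratification

Consider a randomized trial in which controls have no access to a program and treated units choose among $k$ levels of participation. The level that a unit would choose defines its stratum. Suppose that outcomes in stratum $i$ are $N(\mu_i,\sigma^2)$ under treatment and $N(\theta_i,\sigma^2)$ under control. Impose no exclusion restriction. The principal causal effects are $\mu_i-\theta_i$.

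This is model (2.1) with $\eta=(w_1,\dots,w_{k-1},\mu_1,\dots,\mu_k,\sigma^2)$, where the weights and $\sigma^2$ are bounded away from zero. The term $g$ is the density on the treated arm. That arm identifies $\eta$ with linearly independent scores, and the control arm then supplies the rest of (A2). Condition (A1) holds with $L=C(1+y^2)$. Condition (A3) holds with $B=Ce^{cy^2}$, where $c$ can be made as small as needed by shrinking the neighborhoods. Our results therefore cover the full likelihood, with the proportions and variance estimated.

Suppose that the control means have spread $o(n^{-1/6})$ and that stratum 1 is the rarest. By Corollary 3.1(c), all other strata receive the same fitted control mean. If $\hat V$ is the fitted between-stratum variance, stratum 1 is placed at distance

$$
\sqrt{\hat V(1-\hat w_1)/\hat w_1}
$$

from the overall mean. This is the largest distance compatible with $\hat V$, and its direction is asymptotically a fair coin. In this regime, a striking estimated effect in the smallest stratum is a predictable product of the estimator. Theorem 4.1 gives a check for this situation and a valid confidence set for each effect.

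## 6 Discussion

With three or more weakly separated components, pile up is the typical behavior of the MLE. The estimator gains one distinct mean for each moment that the sample resolves. For generic shapes and distinct weights, it needs one further moment to put the means in order.

The theory has limits. It requires a scalar parameter per component and a fixed $k$. Condition (A2) excludes weights, or a Gaussian variance, that are identified only by the mixture. The results are also asymptotic. At moderate sample sizes the later transitions lie close together, and we have not quantified the error of the approximations.

# Supplementary materials

## A Proofs

### A.1 Geometry of one cluster

In this subsection $k\ge1$ is the size of one cluster and $\mathcal C=\{t\in\mathbb R^k:t_1\le\dots\le t_k\}$. The weights lie in $(0,1]$ and need not sum to one. Constants depend only on $k$, the order of the moment, and a lower bound on the weights. We take $0<\rho\le1$ and write $\Delta m_l=m_l(t')-m_l(t)$.

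We repeatedly use the Vandermonde determinant in the following form. If $t$ has at least $j$ distinct values, the Jacobian of $(m_1,\dots,m_j)$ with respect to those values has rank $j$.

**Lemma A.1.** *Let $t,t'\in\mathcal C\cap[-\rho,\rho]^k$.*

*(a) If $t$ is $j$-maximal, then $\Delta m_{j+1}\le C\rho\sum_{l\le j}|\Delta m_l|$, strictly if $t'\ne t$. If $t$ is $j$-minimal, the same holds for $-\Delta m_{j+1}$.*

*(b) If $t$ and $t'$ are constant on the same $j$ blocks, then $|\Delta m_l|\le C\rho\sum_{r\le j}|\Delta m_r|$ for each $l>j$. If the right side vanishes, then $t=t'$.*

*Proof.* Let $D(x)=\sum_iw_i(\mathbf 1\{t_i\le x\}-\mathbf 1\{t_i'\le x\})$. For any polynomial $q=\sum_r q_rx^r$,

$$
\int qD=\sum_r\frac{q_r\,\Delta m_{r+1}}{r+1}.
$$

The $i$th term of $D$ has the sign of $d_i=t_i'-t_i$ and is supported between $t_i$ and $t_i'$. Both vectors are sorted, so terms of opposite sign have disjoint supports, arranged in the order of their indices. Thus $D$ passes through the same succession of signs as $(d_i)$.

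Suppose that the indices can be cut into $l$ consecutive runs, possibly empty, on which $d_i$ is alternately nonnegative and nonpositive, with the last run nonpositive. Then some monic $q$ of degree $l-1$, with all roots in $[-\rho,\rho]$, satisfies $qD\le0$. Its lower coefficients are $O(\rho)$, so

$$
\Delta m_l\le C\rho\sum_{r<l}|\Delta m_r|, \tag{A.1}
$$

strictly if $t'\ne t$. If the last run is nonnegative, the same holds for $-\Delta m_l$.

For (a), make one cut per block. In a block not required to be a singleton, $d_i$ is nondecreasing, and we cut between its negative and nonnegative entries. In a required singleton, cut after the index if $d_i>0$ and before it otherwise. This gives $j+1$ alternating runs. The last is nonpositive in the maximal case and nonnegative in the minimal case.

For (b), the sequence $(d_i)$ has at most $j$ runs. Adding empty runs at the ends gives $l>j$ runs with either sign last. Apply (A.1) with both signs and use induction on $l$. Strictness gives the final claim. ∎

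By scaling, the conclusions for vectors with equal first $j$ moments hold without any bound on $t$ and $t'$.

**Lemma A.2.** *Let $t\in\mathcal C\cap[-\rho,\rho]^k$ have distinct values $z_1<\dots<z_j$, with $z_b$ shared by at least two components. There are $t'\in\mathcal C$ arbitrarily close to $t$ such that*

$$
\Delta m_l=0\ \ (l\le j),\qquad (-1)^{j-b}\Delta m_{j+1}>0,\qquad |\Delta m_l|\le C\rho|\Delta m_{j+1}|\ \ (l>j+1),
$$

*the last bound holding up to any fixed order.*

*Proof.* Split block $b$ into two consecutive parts at distance $y>0$, keeping its weighted mean. All moments change by $O(y^2)$. By the implicit function theorem, shifting the $j$ blocks by $O(y^2)$ restores the first $j$ moments.

Let $P=\prod_{i\le j}(x-z_i)$, and let $Q_r$ be an antiderivative of $x^rP$. Since $Q_r'$ vanishes at every $z_i$, the sum $\sum_iw_iQ_r(t_i)$ changes by

$$
c\,y^2z_b^rP'(z_b)+O(y^3),
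$$

where $c>0$ does not depend on $r$. For $r=0$ this change is $\Delta m_{j+1}/(j+1)$, and $P'(z_b)$ has sign $(-1)^{j-b}$. The lower coefficients of $x^rP$ are $O(\rho)$. Induction on $r$ therefore gives the last bound for small $y$. ∎

**Lemma A.3** (Arnold, Givental, Kostov). *Let $2\le j<k$. Each nonempty fiber of $(m_1,\dots,m_j)$ in $\mathcal C$ contains exactly one $j$-maximal point and one $j$-minimal point. They are the unique maximizer and minimizer of $m_{j+1}$ on the fiber, and all intermediate values are attained.*

*Proof.* Fibers are compact because $m_2$ is fixed. By Lemma A.1(a), only existence and the intermediate values need proof.

First suppose that every point of the fiber has at least $j$ distinct values. A local maximum of $m_{j+1}$ on the fiber cannot have more than $j$, by the rank of the Jacobian. By Lemma A.2 and scaling, it is then $j$-maximal, and hence the global maximum. Minima are treated likewise. If the range of $m_{j+1}$ had a gap, the part of the fiber below the gap would contain a local maximum that is not global. So the range is an interval.

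The moment vectors excluded so far form a null subset of $\mathbb R^j$. The moment map is open at points with distinct entries, and these are dense in $\mathcal C$. Every attainable moment vector is therefore a limit of attainable vectors that were not excluded. Their fibers are uniformly bounded, and the sets of $j$-maximal and $j$-minimal points are closed. Both claims pass to the limit. ∎

For $j=1<k$, the constant vector is $1$-minimal, and $m_2$ takes every larger value. The first moment ranges over $\mathbb R$.

**Lemma A.4.** *Let $t_n\to0$ in $\mathcal C$, with weights that may depend on $n$ and are bounded below. Fix $M\ge2$, and suppose that for each $l\le M$ the endpoints of (2.2) at $t_n$ converge in $[-\infty,\infty]$. Call the limit interval $I_l$. Then the sets*

$$
\big\{\big(\sqrt n\,\{m_l(t)-m_l(t_n)\}\big)_{l\le M}:t\in\mathcal C\big\}
$$

*converge to $\prod_lI_l$. Moreover $I_l=\{0\}$ for $l>k$, and $I_l\ne\mathbb R$ implies $I_{l+1}=\{0\}$.*

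*Proof.* For $t,t'$ bounded by a small $\rho$, we claim that

$$
|\overline m_l(t')-\overline m_l(t)|\le C\rho\sum_{r<l}|\Delta m_r| \tag{A.2}
$$

whenever these quantities are finite, and likewise for $\underline m_l$. For $l\le k$, the two extremal points are $O(\rho)$, because they share $m_2$ with $t$ and $t'$ or are constant. Apply Lemma A.1(a) to them in both directions. For $l>k$, Lemma A.1(b) with $j=k$ gives (A.2) and also $\underline m_l=\overline m_l=m_l$.

Any sequence with bounded rescaled moments has $m_2\to0$, and so tends to zero. By (A.2), its limit points lie in $\prod_lI_l$.

Conversely, take $x\in\prod_lI_l$ and choose moments successively. For the $l$th, take the value nearest to $m_l(t_n)+x_l/\sqrt n$ within the range allowed by the earlier choices. Lemma A.3 and the remark after it show that these choices are attainable. By (A.2) and induction, the rescaled moments tend to $x$.

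Finally, suppose that $I_l$ has a finite endpoint, where $2\le l\le k$. Let $t_n'$ be the extremal point that attains the corresponding endpoint for $t_n$. Its first $l$ moments are within $O(n^{-1/2})$ of those of $t_n$. It is the only point of $\mathcal C$ with those $l$ moments, so $\underline m_{l+1}(t_n')=\overline m_{l+1}(t_n')$. Now (A.2) gives $I_{l+1}=\{0\}$. ∎

**Lemma A.5.** *Let $k\ge2$ and let $t\in\mathcal C$ have distinct entries. Put $P=\prod_r(x-t_r)$, and let $g_i$ be the distance from $t_i$ to its nearest neighbor. Some $t'\in\mathcal C$ with a tie has the same first $k-1$ moments as $t$ and satisfies $|\Delta m_k|\le Cg_i|P'(t_i)|$.*

*Proof.* Starting from $y=t$, follow the flow

$$
\dot y_r=\pm\frac1{w_r\prod_{l\ne r}(y_r-y_l)}.
$$

By Lagrange interpolation, it preserves $m_1,\dots,m_{k-1}$ and has $|\dot m_k|=k$. Neighbors move in opposite directions. Choose the sign so that $y_i$ and its nearest neighbor approach each other.

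Stop at any time before the first collision. Let $S_r$ be the interval swept by $y_r$, with length $d_r$. These intervals have disjoint interiors, and $d_i\le g_i$.

We claim that $d_r\le C|t_r-t_i|$ for $r\ne i$. We may assume $d_r\ge|t_r-t_i|$. Choose a nonzero polynomial $q$ of degree at most $k-2$ whose integral vanishes on each interval other than $S_i$ and $S_r$. It has a root inside each of those intervals, and so keeps its sign on $S_r$. Conservation of moments gives

$$
w_r\int_{S_r}|q|=w_i\Big|\int_{S_i}q\Big|.
$$

The interval $S_i$ lies within $2d_r$ of $t_r$. Equivalence of norms on polynomials gives $\max_{S_i}|q|\le Cd_r^{-1}\int_{S_r}|q|$. Hence $d_r\le Cd_i\le C|t_r-t_i|$, as claimed.

Now choose a nonzero $q$ of degree at most $k-1$ whose integral vanishes on every $S_r$ with $r\ne i$. It has a root in each, so we may take it monic of degree $k-1$. Then

$$
|\Delta m_k|=kw_i\Big|\int_{S_i}q\Big|\le kd_i\prod_{r\ne i}(d_i+|t_r-t_i|+d_r)\le Cg_i|P'(t_i)|.
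$$

This bounds the lifetime of the flow. The coordinates are monotone and bounded, so they converge at the end of that lifetime. The limit must have a tie. ∎

### A.2 A relative expansion of the likelihood

We return to the full model. Let $\mathbb G_n$ be the empirical process centered under $\gamma_n$.

We use one maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose that a class of functions is indexed by a set of diameter at most $\rho$ in a fixed Euclidean space. Suppose also that its members are Lipschitz in the index with constant $F(x)$, and bounded by $\rho F(x)$. Then $\mathbb E\sup|\mathbb G_n|\le C\rho(\mathbb EF^2)^{1/2}$.

**Lemma A.6.** *There are $\rho_n\to0$, random vectors $Z_n\Rightarrow Z$, and $\xi_n=o_P(1)$ with the following properties. The set $\mathcal N_n=\{\gamma\in\Gamma:\operatorname{dist}(\gamma,\mathcal E)\le\rho_n\}$ contains every $\gamma$ with $|u_n(\gamma)|\le n^{1/4}$. With probability tending to one, it contains every $\gamma$ with $\ell_n(\gamma)\ge\ell_n(\gamma_n)-\sqrt n$. For all $\gamma,\gamma'\in\mathcal N_n$, with $u=u_n(\gamma)$ and $u'=u_n(\gamma')$,*

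$$
\Big|\ell_n(\gamma)-\ell_n(\gamma')-\big\langle u-u',\,Z_n-\tfrac12(u+u')\big\rangle\Big|\le\xi_n|u-u'|\,(1+|u|+|u'|). \tag{A.3}
$$

*Also $\sqrt n\,h(p_\gamma,p_{\gamma_n})\asymp|u_n(\gamma)|$ uniformly on any shrinking neighborhood of $\mathcal E$.*

*Proof.*

**Step 1 – Localization.** By (A1) and the maximal inequality, $n^{-1}\{\ell_n(\gamma_n)-\ell_n(\gamma)\}$ is within $O_P(n^{-1/2})$ of the Kullback–Leibler divergence, uniformly in $\gamma$. So the stated likelihood inequality forces $h^2(p_\gamma,p_{\gamma_n})=O_P(n^{-1/2})$. By compactness, Scheffé's lemma and (A2), all such $\gamma$ approach $\mathcal E$. The bound $|u_n(\gamma)|\le n^{1/4}$ also forces this, since then $\eta\to\eta_0$ and each $m_{a,2}\to0$. Take $\rho_n\to0$ slowly enough.

**Step 2 – An exact identity.** Write $p_\gamma-p_{\gamma'}$ as the sum of two changes. The first changes $\eta$ with the mixing measure held at $G_\gamma$. It equals $\eta-\eta'$ times an averaged derivative. The second is $\int f(x,t,\eta')\,d(G_\gamma-G_{\gamma'})(t)$.

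Near $\tau_a$, list the means of $\gamma$ and $\gamma'$, and add copies of $\tau_a$ to obtain $2k$ nodes. The integral is unchanged if we replace $f$ there by its Newton interpolation polynomial at these nodes. Expanding that polynomial in powers of $t-\tau_a$ gives

$$
p_\gamma-p_{\gamma'}=p_0\,s_{\gamma,\gamma'}^\top\{v(\gamma)-v(\gamma')\}. \tag{A.4}
$$

Divided differences are averages of derivatives. By (A3), $s_{\gamma,\gamma'}$ is therefore bounded by $CB$, and is Lipschitz in $(\gamma,\gamma')$ with constant $CB$ near each point of $\mathcal E\times\mathcal E$. At those points it equals $s$. The Hellinger claim follows from (A.4) by dominated convergence.

**Step 3 – Expansion.** Put $p_\lambda=\lambda p_\gamma+(1-\lambda)p_{\gamma'}$. Then

$$
\ell_n(\gamma)-\ell_n(\gamma')=\int_0^1\sum_{i=1}^n\frac{p_\gamma-p_{\gamma'}}{p_\lambda}(X_i)\,d\lambda.
$$

The centered part of the integrand is $(u-u')^\top\mathbb G_n(s_{\gamma,\gamma'}p_0/p_\lambda)$. The functions $s_{\gamma,\gamma'}p_0/p_\lambda-s$ are bounded by $C\rho_nB^4$. On each of finitely many pieces, they are Lipschitz in $(\rho_n\lambda,\gamma,\gamma')$ with constant $CB^4$. Since $p_{\gamma_n}\le2Bp_0$, the maximal inequality shows that the centered part is

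$$
(u-u')^\top\mathbb G_ns+O_P(\rho_n)|u-u'|,
$$

uniformly. Because $\int(p_\gamma-p_{\gamma'})=0$, the mean of the integrand is

$$
-n\int\frac{(p_\gamma-p_{\gamma'})(p_\lambda-p_{\gamma_n})}{p_\lambda}
=-\langle u-u',\lambda u+(1-\lambda)u'\rangle+O(\rho_n)|u-u'|(|u|+|u'|),
$$

where we used (A.4) for both factors.

Let $\bar s=\int sp_0$. Lyapunov's theorem gives $\mathbb G_ns\Rightarrow N(0,\Sigma-\bar s\bar s^\top)$. Integrating (A.4) gives $\bar s^\top(u-u')=O(\rho_n)|u-u'|$. We may thus take $Z_n=\Sigma^{-1}(\mathbb G_ns+\zeta\bar s)$, with an independent $\zeta\sim N(0,1)$. Integration over $\lambda$ proves (A.3). ∎

By Skorokhod representation, we may place the samples on one probability space so that, almost surely, $Z_n\to Z$, $\xi_n\to0$, and the localization holds for all large $n$. We use this construction below.

### A.3 Proof of Theorem 2.1

**Step 1 – Limit sets.** An ordering and a mixing measure determine $\theta$, so $\mathcal E\cap\Gamma_\pi$ has at most one point. Pass to a subsequence along which, for each $\pi$, one of two things happens. Either $\inf_{\Gamma_\pi}|u_n|\to\infty$, in which case $A_\pi=\emptyset$, or $u_n(\gamma_n^\pi)\to b_\pi$ for some $\gamma_n^\pi\in\Gamma_\pi$. In the second case, arrange also that the endpoints (2.2) converge.

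Near $\mathcal E$, the order constraints act separately on the clusters. Moreover, uniformly on $\mathcal N_n\cap\Gamma_\pi$,

$$
v(\theta,\eta)-v(\theta,\eta')=\{L_\pi+o(1)\}(\eta-\eta'). \tag{A.5}
$$

The map $L_\pi$ moves only $\eta$ and the masses $m_{a,0}$. Apply Lemma A.4 to each cluster, using the weights of $\gamma_n^\pi$. Together with (A.5), this proves (a).

For $\mathbf j=(j_a)$, define

$$
F_{\pi,\mathbf j}=L_\pi\mathbb R^d+\operatorname{span}\{e_{a,l}:1\le l\le j_a\}.
$$

Consider the points of $\Gamma_\pi$ with a given pattern of ties, having $j_a$ distinct values in cluster $a$. Pass to a further subsequence so that their images under $u_n$ either escape to infinity or contain a convergent sequence. By Lemma A.1(b) and (A.5), all finite limit points then lie in one translate of $F_{\pi,\mathbf j}$.

By (a), the affine hull of each face of $A_\pi$ is also a translate of some $F_{\pi,\mathbf j}$. Let $\mathcal F$ be the finite, nonrandom collection of affine spaces of these two kinds.

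**Step 2 – Convergence of the maximizer.** Apply (A.3) with $\gamma'=\gamma_n$. The inequality $\ell_n(\hat\gamma)\ge\ell_n(\gamma_n)$ shows that $\hat u_n=u_n(\hat\gamma)$ is bounded. By (a) and (A.3), every limit point maximizes $\langle u,Z\rangle-|u|^2/2$ over $A$. The nearest point of a closed set is unique outside a Lebesgue null set. Hence $\hat u_n\to U$ almost surely, and the likelihood ratio converges as stated. Put $r=Z-U$.

**Step 3 – Counting distinct values.** Suppose that $U$ is the orthogonal projection of $Z$ onto some $b+F_{\pi,\mathbf j}\in\mathcal F$. Then $r$ is the component of $Z-b$ orthogonal to $F_{\pi,\mathbf j}$. The vector $e_{a,j_a+1}$ exists because $j_a+1\le k+1\le2k-1$, and it is not in $F_{\pi,\mathbf j}$. So $\langle r,e_{a,j_a+1}\rangle$ is given by a nonconstant affine function of $Z$. Outside finitely many fixed hyperplanes, we conclude that

$$
j_a=\max\{j:\langle r,e_{a,l}\rangle=0\text{ for }1\le l\le j\}.
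$$

The right side depends only on $Z$.

If $U\in A_\pi$, then $U$ is the projection of $Z$ onto the affine hull of the face that contains $U$ in its relative interior. The displayed maximum therefore equals $J_a$, for every choice of $\pi$.

Now fix a realization. Take any subsequence along which the MLE has a fixed ordering $\pi$ and a fixed pattern of ties, with counts $\mathbf j$. By Step 1, $U$ lies in the corresponding member of $\mathcal F$.

Fix $x\in\operatorname{span}\{e_{a,l}:1\le l\le j_a\}$. For small enough $y_n>0$, we can move the distinct values in cluster $a$ so that its first $j_a$ rescaled moments change by exactly $y_nx$. By Lemma A.1(b), the full change in $u_n$ is $y_n\{x+o(1)\}$. Take $y_n\to0$. Optimality and (A.3) give

$$
0\ge y_n\{\langle x,r\rangle+o(1)\}.
$$

Using both $x$ and $-x$ shows that $r\perp x$. Perturbing $\eta$ shows in the same way that $r\perp L_\pi\mathbb R^d$. Thus $U$ is the projection of $Z$ onto that member of $\mathcal F$, and $j_a=J_a$. There are finitely many patterns, so $\hat K_a=J_a$ for all large $n$. This proves (b).

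**Step 4 – The pattern.** Continue along the same subsequence. Suppose that the $b$th distinct value in cluster $a$ is shared. Lemma A.2 gives arbitrarily small feasible changes of $u_n$ in the direction $(-1)^{j_a-b}e_{a,j_a+1}+o(1)$. By (A.3),

$$
(-1)^{j_a-b}\langle r,e_{a,j_a+1}\rangle\le0.
$$

The inner product is nonzero by Step 3. If it is positive, all blocks with $j_a-b$ even are singletons. If it is negative, all blocks with $j_a-b$ odd are singletons. This proves (c). ∎

### A.4 Proofs for Section 3

It suffices to prove each claim along the subsequences supplied by Theorem 2.1. Let $e_l^\perp$ be the component of $e_l$ orthogonal to $F_{l-1}$. The variables $N_l=\langle Z,e_l^\perp\rangle/\omega_l$ are independent and standard Normal.

*Proof of Corollary 3.1.* Put $\bar\varepsilon_n=\max(\varepsilon_n,n^{-1/4})$. If $u_n(\gamma)$ is bounded, the variance of $G_\gamma$ is $O(\bar\varepsilon_n^2)$. Every vector with the same weights and the same first two moments then has spread $O(\bar\varepsilon_n)$.

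(a) Given the first $j$ moments, $m_{j+1}$ differs from the central moment by a constant. Hence $\overline m_{j+1}-\underline m_{j+1}=O(\bar\varepsilon_n^{j+1})=o(n^{-1/2})$. All intervals beyond the $j$th are $\{0\}$, so $J\le j$.

(b) With equal weights we may fix the ordering. The scores are $H_l(x-\tau)/l!$, where $H_l$ are the Hermite polynomials. The coordinates $Z_l$ are thus independent $N(0,l!)$, and the projection acts on each coordinate separately. If $I_j$ has an interior, all earlier intervals equal $\mathbb R$. So $J\ge j$ exactly when $Z_j$ is interior to $I_j$.

(c) Assume that $\sqrt nV_n\to\lambda\in[0,\infty]$. For $l\ge3$ and bounded $u_n(\gamma)$, with $V$ the variance of $G_\gamma$,

$$
m_l=m_1^l+\tbinom l2m_1^{l-2}V+O(\bar\varepsilon_n^3).
$$

Since $m_1$ and $V$ tend to zero, these coordinates of $u_n$ vanish in the limit. Every small mean and small nonnegative variance is attainable. Hence $A=F_1+[-\lambda,\infty)e_2$. Almost surely, $J=1$ if $N_2<-\omega_2\lambda$, and otherwise $J=2$ with $\langle r,e_3\rangle=\omega_3N_3$.

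Suppose that $J=2$ and $N_3>0$, but that component 1 is not alone on top. Replace the fit by the two-valued configuration with component 1 alone on top and the same $\eta$, mean and variance $\hat V>0$. A two-point law with upper mass $w$ has skewness $(1-2w)/\sqrt{w(1-w)}$, which is strictly decreasing. So $m_3$ increases by at least $c\hat V^{3/2}$, while higher moments change by $o(\hat V^{3/2})$. The change in $u_n$ tends to zero. By (A.3) the likelihood increases, a contradiction. The case $N_3<0$ is symmetric, and $N_3$ is independent of $N_2$. ∎

*Almost every shape is generic.* The values of $(m_1,\dots,m_j)$ at vectors with fewer than $j$ distinct entries form a null set. This set is closed, since the map is proper for $j\ge2$. The map is a submersion almost everywhere, so the first condition holds on an open set of full measure.

On that set, the points of $\mathcal V_k$ are locally finitely many analytic functions $\beta'(\beta)$. If $m_{k+1}(\beta')=m_{k+1}(\beta)$ on a set of positive measure, this holds identically on the neighborhood. Write $P=\prod_i(x-\beta_i)=\sum_lP_lx^l$. The identity $\sum_iw_iP(\beta_i)\,d\beta_i=0$ reads

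$$
\frac{dm_{k+1}}{k+1}=-\sum_{l=1}^kP_{l-1}\frac{dm_l}{l}.
$$

Since $m_1,\dots,m_k$ are local coordinates, $\beta$ and $\beta'$ have the same polynomial $P$. They thus have the same support, and their common moments give the same masses. ∎

*Proof of Theorem 3.2.*

**Step 1 – The limit set.** If $u_n(\gamma)$ is bounded, then $(\theta-\tau)/\varepsilon_n$ is bounded, and its first $j$ moments tend to those of $\beta$. Its limit points therefore lie in $\mathcal V_j$.

By genericity, $(m_1,\dots,m_j)$ is a submersion at each $\beta'\in\mathcal V_j$. Any moments tending to those of $\beta$, with any weights tending to $w(\eta_0)$, are thus attained by shapes tending to $\beta'$. Coordinates of $u_n$ beyond $j+1$ are $O(\sqrt n\,\varepsilon_n^{j+2})=o(1)$. It follows that

$$
A=F_j+\lambda R\,e_{j+1}.
$$

**Step 2 – Parts (a) and (b).** For $\lambda>0$, the projection selects the point of $R$ nearest to $W=N_{j+1}/(\lambda\omega_{j+1})$. The residual is orthogonal to $F_j$, and it is orthogonal to $e_{j+1}$ exactly when $W\in R$. Also $J\le j+1$ by Corollary 3.1(a). The description of $J$ in Step 3 of Section A.3 gives (b).

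For $\lambda=0$, we have $\langle r,e_{j+1}\rangle=\omega_{j+1}N_{j+1}\ne0$, so $J=j$. Let $\beta^*$ be a limit point of $\hat\beta$, and take any $\beta'\in\mathcal V_j$. Choose shapes tending to $\beta'$ that have exactly the fitted first $j$ moments under the fitted weights. Moving to them changes $u_n$ by

$$
\sqrt n\,\varepsilon_n^{j+1}\big[\{\Delta(\beta')-\Delta(\beta^*)\}e_{j+1}+o(1)\big].
$$

Divide (A.3) by $\sqrt n\,\varepsilon_n^{j+1}$ and use optimality. This gives $N_{j+1}\{\Delta(\beta')-\Delta(\beta^*)\}\le0$ for every $\beta'$, which proves (a).

**Step 3 – Parts (c) and (d).** Points of $\mathcal V_k$ have no ties, and Lemma A.1(b) allows at most one per ordering. Genericity and distinct weights imply that $\Delta$ vanishes on $\mathcal V_k$ only at $\beta$. So the order is eventually correct exactly when the limit of $\Delta(\hat\beta)$ is zero.

It remains to show that $\mathcal V_k\ne\{\beta\}$, so that $\min R<\max R$. For $k=2$, reflect $\beta$ about its mean. For $k\ge3$, the set $\mathcal V_{k-1}$ is a compact smooth curve without boundary. On the loop through $\beta$, the function $m_k-m_k(\beta)$ has a simple zero at $\beta$, and so has another zero. This proves (c).

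In (d), the limiting shapes of all sequences with bounded $u_n$ lie in $\mathcal V_{k+1}=\{\beta\}$. All such sequences eventually have the true strict order. By Lemma A.6, $\Lambda_n\to\infty$. ∎

*Proof of Proposition 3.3.* The centered model is a subset of (1.1), so Lemma A.6 applies. Take any convergent sequence $\delta_n$. If its limit is nonzero, both events have vanishing probability.

If $\delta_n\to0$, the coordinate of $Z_n$ along $e_2$ is $\sqrt n(\hat m_2-1-c\delta_n^2)$. When $\sqrt n\,\delta_n^2\to\infty$, tightness of $Z_n$ and of $\hat u_n$ again shows that both probabilities vanish.

When $\sqrt n\,\delta_n^2$ is bounded, put $x=\sqrt n\,c\delta^2$. Then $u_n(\delta)-u_n(0)=x\{e_2+O(\rho_n)\}$, and (A.3) gives

$$
\ell_n(\delta)-\ell_n(0)=\frac x2\Big\{\sqrt n(\hat m_2-1)-\frac x2+o_P(1)(1+x)\Big\}
$$

uniformly on $\mathcal N_n$. Along subsequences, $\sqrt n(\hat m_2-1)$ has a continuous limit law. If its limit is negative, the display is eventually negative for every $x>0$. If its limit is positive, the display is eventually positive for small $x>0$. The two events therefore agree with probability tending to one. ∎

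### A.5 Proof of Theorem 4.1

We argue along subsequences with $\gamma_n\to\gamma_0$. By the Hellinger comparison in Lemma A.6, $\Lambda_n\to\infty$ means the following: for each fixed $M$, all $\gamma$ with $|u_n(\gamma)|\le M$ eventually have the true strict order.

**Step 1 – Detection.** By Lemma A.6, parameters whose log-likelihood is within a constant of the maximum have $u_n=O_P(1)$. This proves the first claim of (a).

If $\Lambda_n$ is bounded, choose $\gamma_n'\in\mathcal D(\theta_n)$ with bounded $u_n$. At least one of $\gamma_n$ and $\gamma_n'$ belongs to $\mathcal D(\hat\theta)$. Both have log-likelihood within $O_P(1)$ of the maximum, so $T_n=O_P(1)$.

**Step 2 – Coordinates away from ties.** Fix an ordering and put $x=(\eta,(m_{a,l})_{a,\,1\le l\le k_a})\in\mathbb R^{d+k}$. By Lemma A.1(b), $x$ determines $\gamma$ near $\mathcal E$, and $v$ is a Lipschitz function of $x$. The map from $\gamma$ to $x$ is a local diffeomorphism wherever there are no ties.

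By Lemma A.1(b) and (A.5), on $\mathcal N_n$ we have $\Delta v=Q\,\Delta x+o(\|\Delta x\|)$ for a fixed injective matrix $Q$. By (A.4), the Fisher information for $x$ tends to $\mathcal I=Q^\top\Sigma Q$, uniformly over points of $\mathcal N_n$ without ties.

Let $i$ belong to cluster $a$, and let $P$ be the monic polynomial whose roots are the means in that cluster. Expand $P(t)/(t-\theta_i)$ in powers of $t-\tau_a$. It is monic, its other coefficients are $o(1)$, and it vanishes at the other means. Combining the differentials of the moments with these coefficients gives

$$
d\theta_i=\kappa_i\{dm_{a,k_a}+o(\|dx\|)\},\qquad \kappa_i=\frac1{k_aw_iP'(\theta_i)}. \tag{A.6}
$$

In particular, the standard error of $\hat\theta_i$ has order $|\kappa_i|/\sqrt n$. This step does not require $\Lambda_n\to\infty$.

**Step 3 – Linearity when $\Lambda_n\to\infty$.** Use the true ordering, and consider a ball of radius $M/\sqrt n$ about $x(\gamma_n)$. The attainable values of $x$ form a closed subset of this ball. For large $n$, they come from interior parameters without ties, so the subset is also relatively open. Hence the whole ball is attainable.

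In a cluster of size at least two, Lemma A.5 implies that $\sqrt n\,g_i|P'(\theta_i)|\to\infty$ uniformly on the ball. Otherwise there would be tied parameters with bounded $u_n$. By (A.6), $|d\theta_i|/g_i=o(\sqrt n)\|dx\|$. For two members of a cluster,

$$
\big|d\log|\theta_i-\theta_r|\big|\le\frac{|d\theta_i|}{g_i}+\frac{|d\theta_r|}{g_r}=o(\sqrt n)\|dx\|.
$$

Every gap, and hence every $\kappa_i$, is therefore constant on the ball up to a factor $1+o(1)$. For a singleton cluster this is immediate, since $\kappa_i=1/w_i$.

Let $D_n$ be the gradient of $\psi$ in $x$ at the truth. The numbers $|\kappa_i|$ are bounded away from zero, and $m_{a,k_a}$ is a coordinate distinct from $\eta$. Thus (A.6) gives $\|\nabla\psi-D_n\|=o(\|D_n\|)$ uniformly on the ball.

Here $A=Q\mathbb R^{d+k}$, so Theorem 2.1 gives $\sqrt n\{x(\hat\gamma)-x(\gamma_n)\}\Rightarrow N(0,\mathcal I^{-1})$. Pass to a subsequence along which $D_n/\|D_n\|\to D$. The Wald statistic is unchanged by the choice of coordinates, so it converges to $N(0,1)$. By the intermediate value theorem, the rescaled constraint $\psi=\psi(\gamma_n)$ converges to the hyperplane $D^\top x=0$. By (A.3), the profile statistic converges to $\chi^2_1$. This proves (b).

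**Step 4 – Uniform coverage.** Take parameters along which the lower limit of the coverage is attained. We may assume that $\Lambda_n$ converges in $[0,\infty]$.

If the limit is infinite, coverage follows from (b), since $q\ge\chi^2_{1,1-\alpha}$.

If the limit is finite, then $q=q^*$ with probability tending to one, by (a). By (2.3), each $A_\pi$ lies in a linear space of dimension at most $d+k+1$. The quantity $|Z|^2-\operatorname{dist}^2(Z,A_\pi)$ is at most the squared norm of the projection of $Z$ onto that space. By Theorem 2.1(b) and a union bound,

$$
\limsup_n\mathbb P\big[2\{\ell_n(\hat\gamma)-\ell_n(\gamma_n)\}>q^*\big]\le\alpha.
$$

With one permitted ordering, $b_\pi=0$ and the dimension is at most $d+k$.

Finally, Lemma A.6 shows that all parameters with $2\{\ell_n(\hat\gamma)-\ell_n(\gamma)\}\le c_n$ have $nh^2(p_\gamma,p_{\gamma_n})=O_P(c_n)$. If $\Lambda_n^2/c_n\to\infty$, then with probability tending to one they all have the true strict order, and so $T_n>c_n$. ∎
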